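# Multi-Sender Persuasion Is Undecidable with Two Senders and Two States

Claude

*Autonomous unpublished manuscript*

## Abstract

Several senders simultaneously commit to conditionally independent signals about a common state, and a receiver acts on what is disclosed. Full revelation is an equilibrium, and the basic question is whether the senders can sustain anything else. We prove that this question is undecidable. This holds with two senders, two states and a fixed finite set of actions, under every tie-breaking rule. No algorithm distinguishes games in which every equilibrium reveals the state from games in which some equilibrium reveals almost nothing and gives every sender almost her best possible utility. In particular, no computable function bounds the number of signals that equilibria need.

These results follow from an exact characterization. As one sender's utility varies affinely, the set of parameters at which information can be withheld is a computable union of semialgebraic sets, and every such union occurs. Undecidability persists when infinite signal spaces are allowed.

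## 1 Introduction

Bayesian persuasion (Kamenica & Gentzkow, 2011) is tractable because a single sender needs few signals. An optimal policy uses no more signals than there are states, and a linear program finds one (Dughmi & Xu, 2016). With two states, the solution can be read from the concave envelope of a function of one variable.

Many applications have several senders who gather evidence separately. Two lobbies, for example, may each commission a study of whether a product is safe, and a regulator reads both. If both studies are conclusive, neither lobby can change the decision, so full revelation is an equilibrium. Both lobbies may prefer to say less. The regulator and the lobbies therefore want to know the same thing: *is there an equilibrium that does not reveal the state?*

There are good answers when senders can correlate their signals arbitrarily (Gentzkow & Kamenica, 2017a) and when their utilities are zero-sum (Ravindran & Cui, 2022). Hossain et al. (2024) began the computational study of independent signals with general utilities. They proved that best responses are NP-hard when there are many states. They also proved that finding an equilibrium is PPAD-hard, using an indifferent receiver whose tie-breaking rule encodes a bimatrix game. They then searched numerically for local equilibria that Pareto dominate full revelation.

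We show that the existence of an exact equilibrium of this kind cannot be decided by any algorithm (Theorem 4). The result holds for two senders and two states, with ties playing no role. In that setting a best response is a one-dimensional concavification, and a proposed equilibrium is easy to check. The difficulty is that one sender may need a great many signals to deter the other from disclosing more.

Our main theorem identifies exactly which conditions on utilities can govern the answer (Theorem 3). For instance, there is a line segment of games $\Gamma_\theta$ in which information can be withheld precisely when $\theta$ is rational. There is another in which this is possible precisely when $1/\theta$ is the index of a halting Turing machine. Allowing infinite signal spaces changes the answer in some games but leaves the problem undecidable (Theorem 5). Approximate equilibria, in contrast, need only polynomially many signals (Proposition 6).

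### 1.1 Additional Related Work

With arbitrarily correlated signals, equilibrium outcomes are characterized one belief at a time: at each induced belief, no sender should gain from further disclosure (Gentzkow & Kamenica, 2017a). Li & Norman (2021) give a tractable characterization for sequential senders. Gentzkow & Kamenica (2017b) and Li & Norman (2018) show that conclusions about competition can fail when correlation is restricted. Teja et al. (2026) study full revelation in a different model, where each sender observes her own component of the state.

The closest structural result is that of Ravindran & Cui (2022). With two states and zero-sum utilities, all equilibria are fully revealing exactly when some sender's utility is nonlinear in the posterior. Their senders, like ours, choose finite experiments of any size, and they remark that bounding this size loses generality. We borrow their normalization of utilities and their idea of using one signal to move all of an opponent's interior posteriors at once. Our results show that their criterion has no decidable extension to general utilities.

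Constrained equilibrium existence is known to be undecidable in stochastic games of infinite duration (Ummels & Wojtczak, 2011). In our games each player moves once.

Our algebraic step is related to the undecidability of linear equations over $\mathbb N[X]$ (Narendran, 1996) and with monomial unknowns (Dong, 2024). From Dong we take the use of divisibility by powers of $X-1$ to impose polynomial conditions on exponents. Neither integrality nor monomial constraints are available to us, since signaling policies form a convex set. Theorem 5 uses the classical device of placing polynomial values in the coefficients of a rational series (see Salomaa & Soittola, 1978). Proposition 6 follows the sampling method of Lipton et al. (2003).

## 2 Model

**Preliminaries.** We use the model of Hossain et al. (2024). There are $n\ge2$ senders, a finite state space $\Omega$ with a common prior, and a receiver with a finite action set $\mathcal A$. The receiver has utility $v(\omega,a)$ and sender $j$ has utility $u_j(\omega,a)$. Except in Proposition 6, $\Omega=\{0,1\}$ and the prior is uniform.

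**Persuasion.** The game proceeds as follows.

- The senders simultaneously commit to policies $\pi_j:\Omega\to\Delta(\mathcal S)$.
- The state $\omega$ is drawn, and the signals $s_j\sim\pi_j(\cdot\mid\omega)$ are drawn independently.
- The receiver sees the policies and signals and takes an action that is optimal at the posterior.

We write $\bar u_j(\boldsymbol\pi)$ for sender $j$'s ex-ante utility.

**Definition 1 [Equilibria].** A *finite equilibrium* is a Nash equilibrium among the senders for some finite signal space with $|\mathcal S|\ge2$. A *general equilibrium* is a Nash equilibrium when senders may use arbitrary measurable signal spaces. An equilibrium is *concealing* if the receiver remains uncertain about the state with positive probability.

**Families of games.** A game is *tie-insensitive* if the receiver has a unique optimal action in each state and, at every belief, each sender is indifferent among the receiver's optimal actions. The tie-breaking rule then has no effect on any $\bar u_j$.

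**Definition 2 [Affine Family].** An *affine family* consists of tie-insensitive games $\Gamma_\theta$, $\theta\in[0,1]^k$, with a common action set. The utilities $v,u_2,\dots,u_n$ are rational and independent of $\theta$. Each entry of $u_1$ is an affine function of $\theta$ with rational coefficients. The family is *normalized* if full revelation gives every sender $0$ and no profile gives any sender more than $1$.

**Definition 3 [Opaque Equilibrium].** An equilibrium of a normalized game is *$\epsilon$-opaque* if every sender gets at least $1-\epsilon$ and, with probability at least $1-\epsilon$, the receiver's posterior probability of state $1$ is within $\epsilon$ of $1/2$.

An opaque equilibrium is an exact equilibrium. We always take $0<\epsilon<1/2$, so it is concealing.

## 3 Theoretical Results

We first rewrite the game in terms of likelihood ratios. We then show that equilibrium conditions can impose linear equations on measures, and use these equations to prove the main results.

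### 3.1 Likelihood Ratios

A signal has likelihood ratio $z=\pi_j(s\mid1)/\pi_j(s\mid0)$, understood as a ratio of densities on general signal spaces. Let $\sigma_j$ be the law of $z$ in state $0$, restricted to $(0,\infty)$. Writing $|\sigma|$ for total mass, we have
$$|\sigma_j|\le1,\qquad \int z\,d\sigma_j\le1. \tag{1}$$
Conversely, every measure satisfying (1) comes from a policy. Send $z$ according to $\sigma_j(dz)$ in state $0$ and according to $z\,\sigma_j(dz)$ in state $1$, and reveal the state with the remaining probability. The point mass $\delta_1$ is the uninformative policy.

Likelihood ratios of independent signals multiply. The *outcome* of a profile is the multiplicative convolution $\tau=\sigma_1*\dots*\sigma_n$. The profile is concealing exactly when $\tau\ne0$.

**Proposition 1 [Likelihood-Ratio Form].** *Let $0=z_0<z_1<\dots<z_N$ be rational. Let $F_1,\dots,F_n:[0,\infty)\to\mathbb R$ be affine on each $[z_a,z_{a+1}]$ and constant on $[z_N,\infty)$, with $F_j(0)=0$. There is a tie-insensitive game in which*
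$$\bar u_j=\int F_j\,d\tau .$$
*The receiver's utility is rational and depends only on the $z_a$. The entries of $u_j$ are twice the intercepts and slopes of $F_j$. In this game each sender always has a best response with two signals, so every finite equilibrium is a general equilibrium.*

The proof is in Appendix A.1.

### 3.2 Equilibria as Solutions of Linear Systems

Take a rational $\rho>1$ and distinct primes $p_1,\dots,p_d$, $d\geq1$, that divide neither its numerator nor its denominator. We call $\mathbb T=(0,\infty)/\rho^{\mathbb Z}$, together with these primes, an *admissible circle*. The indeterminate $X_r$ acts on measures on $\mathbb T$ by the rotation $z\mapsto p_rz$.

The points $p^x=\prod_r p_r^{x_r}$, $x\in\mathbb Z^d$, are distinct in $\mathbb T$. We may therefore identify a Laurent polynomial $\sum_x w_xX^x$ with the signed measure $\sum_xw_x\delta_{p^x}$.

**Definition 4 [Rotation System].** A *rotation system* is a finite list of equations
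$$A_1w_1+\dots+A_mw_m=0,\qquad A_i\in\mathbb Q[\theta][X_1^{\pm1},\dots,X_d^{\pm1}].$$
The unknowns are finite nonnegative Borel measures on $\mathbb T$. Some unknowns are designated as *scalars* and must be multiples of $\delta_1$.

**Theorem 2 [Embedding].** *For every rotation system, every $n\ge2$ and every $\epsilon$, there are an admissible circle and a normalized affine family with $n$ senders such that the following hold for all $\theta\in[0,1]^k$.*

1. *If $\Gamma_\theta$ has a concealing general equilibrium, the system has a nonzero solution. If the equilibrium is finite, the solution can be taken finitely supported.*
2. *If the system has a nonzero solution, $\Gamma_\theta$ has an $\epsilon$-opaque general equilibrium. It uses finitely many signals if the solution is finitely supported, and countably many if the solution is concentrated on a countable set.*

The proof is in Appendix A.2. In the intended equilibrium, sender 1 says nothing and sender 2 stores the unknowns in disjoint intervals of likelihood ratios. A signal of sender 1 multiplies all these ratios by the same factor. We design her utility so that some factor is profitable whenever an equation fails.

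The main obstacle is to exclude all other concealing equilibria while letting both senders gain from concealment. We give each sender one fixed deviation. The two gains add up to $\int P\,d\tau$, where $P\ge0$ vanishes exactly on the intended intervals. This confines every equilibrium outcome to those intervals, however the information is divided among the senders.

### 3.3 Equilibrium Characterization

Call $E\subseteq[0,1]^k$ *enumerable* if it is the union of a computable sequence of semialgebraic sets, each given by a Boolean combination of polynomial inequalities with integer coefficients. Every recursively enumerable set of rational points in $[0,1]^k$ is an example.

**Theorem 3 [Universality].** *Fix $n\ge2$ and $E\subseteq[0,1]^k$. There is an affine family with $n$ senders such that*
$$E=\{\theta:\Gamma_\theta\text{ has a concealing finite equilibrium}\}$$
*if and only if $E$ is enumerable. In that case, for every $\epsilon$, the family can be chosen normalized and with an $\epsilon$-opaque finite equilibrium at every $\theta\in E$.*

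Necessity follows by considering one signal space at a time. The theorem says that this is the only restriction. Its proof (Appendix A.3) uses polynomial moments to force measures onto the solutions of Diophantine equations. It then uses the recurrence of the one-dimensional random walk to express a strict inequality by homogeneous equations. Appendix A.4 derives the following consequence.

**Theorem 4 [Undecidability].** *For every $\epsilon$ there is a normalized affine family with two senders and one parameter that has the following properties.*

1. *Given a positive integer $m$, deciding whether $\Gamma_{1/m}$ has a concealing finite equilibrium is complete for the recursively enumerable sets.*
2. *In each game, either all finite equilibria are fully revealing or one is $\epsilon$-opaque. Hence it is undecidable whether a finite equilibrium Pareto dominates full revelation for the senders. No algorithm approximates the supremum of a sender's utility over finite equilibria with additive error below $(1-\epsilon)/2$.*
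3. *For every computable function $b$, infinitely many of the games $\Gamma_{1/m}$ have a concealing finite equilibrium but have none with $|\mathcal S|\le b(m)$.*

All these games have the same states and actions. Thus no function of $n$, $|\Omega|$ and $|\mathcal A|$, computable or not, bounds the number of signals needed to withhold information.

Infinite signal spaces can create new equilibria. The equation $(X_1-1)w=0$ is solved by Haar measure and by no nonzero finitely supported measure. Theorem 2 turns it into a game that has an opaque general equilibrium, although all its finite equilibria are fully revealing. General equilibria therefore need a separate argument, given in Appendix A.5.

**Theorem 5 [Arbitrary Signal Spaces].** *Let $C$ be obtained from $[0,1]^k$ by removing a recursively enumerable family of open balls with rational centers and radii. For every $n\ge2$ and every $\epsilon$, there is a normalized affine family with $n$ senders such that:*

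1. *for $\theta\in C$, there is an $\epsilon$-opaque general equilibrium with countably many signals;*
2. *for $\theta\notin C$, every general equilibrium is fully revealing.*

*In particular, the existence of a concealing general equilibrium is undecidable with two senders, two states and a fixed action set.*

### 3.4 Local and Approximate Equilibria

Hossain et al. (2024) compute local equilibria, in which only small changes of policy are considered. In our games, a local equilibrium in which each sender leaves two signals unused is a Nash equilibrium. Indeed, a profitable two-signal deviation could be played on the unused signals with arbitrarily small probability, and would still be profitable. Theorem 4 therefore also applies to local equilibria with two spare signals per sender.

Allowing a small gain from deviation does restore a bound on the number of signals. The proof is in Appendix A.6.

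**Proposition 6 [Approximate Revelation Principle].** *Let $\Omega$ be any finite set, let the senders' utilities lie in $[-1,1]$, and let the receiver break ties by a fixed order on actions. For every general equilibrium there is a profile with $\mathrm{poly}(n,|\Omega|,|\mathcal A|,1/\epsilon)$ signals that changes each sender's utility by at most $\epsilon$, and from which no sender can gain more than $\epsilon$.*

## 4 Discussion

With independent signals and general utilities, no decidable criterion tells when competition forces full revelation, even for a binary state. Positive results must restrict utilities, bound the signal space, or accept approximate incentives.

Our games have a large action set and nongeneric, state-dependent utilities. State dependence can be traded for a continuum of actions. If the receiver has quadratic loss and reports the posterior $q$, the state-independent utilities $2(1-q)F_j(q/(1-q))$, extended by $0$ at $q=1$, give the same game among the senders. We leave open whether the problem is decidable for generic utilities, and how few actions suffice for undecidability.

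## Appendix A: Proofs

We use two classical results from logic.

- **Quantifier elimination** (Tarski, 1951). Every first-order formula over the ordered field of reals, with rational coefficients, can be effectively converted into an equivalent quantifier-free formula. In particular, the truth of such sentences is decidable.
- **The Davis–Putnam–Robinson–Matiyasevich (DPRM) theorem** (Matiyasevich, 1993). Every recursively enumerable $D\subseteq\mathbb Z^s$ is the projection to the first $s$ coordinates of $\{x\in\mathbb Z^d:Q(x)=0\}$, for some $d\ge s$ and some integer polynomial $Q$.

### A.1 Proof of Proposition 1

Let $\mathcal A=\{0,\dots,N\}$ and $z_{N+1}=\infty$. Write $F_j(z)=\alpha_{ja}+\beta_{ja}z$ between $z_a$ and $z_{a+1}$. Define
$$v(0,a)=-\sum_{l=1}^az_l,\qquad v(1,a)=a,\qquad u_j(0,a)=2\alpha_{ja},\qquad u_j(1,a)=2\beta_{ja}.$$

At likelihood ratio $z$ the receiver maximizes $\sum_{l=1}^a(z-z_l)$. Hence $a$ is optimal exactly when $z_a\le z\le z_{a+1}$. The unique optimal actions in states $0$ and $1$ are $0$ and $N$.

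Consider a joint signal with probabilities, or densities, $q_0,q_1$ in the two states. Under any optimal action $a$, it contributes $q_0\alpha_{ja}+q_1\beta_{ja}$ to $\bar u_j$. If $q_0>0$ this equals $q_0F_j(q_1/q_0)$. If $q_0=0$ it equals $q_1\beta_{jN}=0$. Since $F_j(0)=0$, this proves the utility formula and tie-insensitivity.

Now let $\tau'$ be the convolution of the other senders' measures. Conditional on sender $j$'s own signal inducing posterior $q$, her expected utility is
$$W(q)=2(1-q)\int F_j\Big(\frac{qz}{1-q}\Big)d\tau'(z),\qquad W(1)=0.$$
The function $W$ is continuous on $[0,1]$ because $F_j$ is bounded and continuous. Her policies induce exactly the distributions of $q$ with mean $1/2$. The maximum of $\mathbb E\,W(q)$ over these is the concave envelope of $W$ at $1/2$, and a distribution on at most two points attains it. ∎

### A.2 Proof of Theorem 2

We may assume that all coefficients are affine in $\theta$. To lower their degree, repeatedly introduce a new unknown $w'$ with the equation $w'=\theta_rw$. Since $\theta_r\ge0$, this gives a linear bijection between solutions and does not enlarge the union of their supports.

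Fix a rational $\eta$ with $0<\eta\le\epsilon/2$. Let $m$ be the number of unknowns and put $N=5m+5$. Choose a rational $\rho>1$ with $\rho^{2N}\le1+\eta$, and choose primes that make the circle admissible.

#### A.2.1 A Test Function

Let $b\in(1,\rho)$ be the representative of $p_1$ in $\mathbb T$. Then $b$ is rational and $\log b/\log\rho$ is irrational. Define $\kappa$ on $[1,\rho]$ by linear interpolation of
$$\kappa(1)=0,\qquad\kappa(b)=1,\qquad\kappa(\rho)=0,$$
and extend it to $(0,\infty)$ by $\kappa(\rho z)=\kappa(z)$.

**Lemma 1.** *If a finite signed measure $\nu$ on $\mathbb T$ satisfies $\int\kappa(sz)\,d\nu(z)=0$ for all $s\in[1,\rho]$, then $\nu=0$.*

*Proof.* The characters of $\mathbb T$ are $z\mapsto z^y$ with $y\in(2\pi\mathrm i/\log\rho)\mathbb Z$. Multiplying the hypothesis by $s^{y-1}$ and integrating over $[1,\rho]$ gives
$$\hat\kappa(y)\int z^{-y}d\nu(z)=0,\qquad\text{where }\hat\kappa(y)=\int_1^\rho\kappa(s)s^{y-1}ds.$$
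Clearly $\hat\kappa(0)>0$. Put $\alpha=1/(b-1)$ and $\beta=1/(\rho-b)$, so that $\alpha+\beta\rho=(\alpha+\beta)b$. For $y\ne0$, two integrations by parts and $\rho^y=1$ give
$$\hat\kappa(y)=\frac{\alpha-(\alpha+\beta)b^{y+1}+\beta\rho^{y+1}}{y(y+1)}=\frac{(\alpha+\beta)\,b\,(1-b^y)}{y(y+1)}.$$
This is nonzero because $\log b/\log\rho$ is irrational. So all Fourier coefficients of $\nu$ vanish. ∎

For $A=\sum_xc_xX^x$, define $\kappa_A(z)=\sum_xc_x\kappa(p^xz)$. Then
$$\int\kappa_A(sz)\,dw(z)=\int\kappa(sz)\,d(Aw)(z). \tag{2}$$

#### A.2.2 From Equations to Dilations

Write $\langle x,y\rangle=[\rho^x,\rho^y]$ and $e_i=N+5i$. Let $G_i=\{\rho^{e_i}\}$ if $w_i$ is a scalar, and $G_i=\langle e_i,e_i+1\rangle$ otherwise. These sets are disjoint and lie in $\langle N,2N\rangle$. Put
$$G=\{1\}\cup G_1\cup\dots\cup G_m\subseteq[1,1+\eta].$$

A *test* is a tuple $(h_0;h_1,\dots,h_m)$, where $h_0$ is a constant and the other entries are functions on $\mathbb T$. We use the following tests, numbered $\ell=0,\dots,L$, and write $h_{\ell i}$ for their entries.

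- Test $0$ is $(0;0,\dots,0)$.
- Test $1$ is $(\gamma;-\gamma,\dots,-\gamma)$.
- Each equation $\sum_iA_iw_i=0$ contributes the two tests $\pm(0;\gamma\kappa_{A_1},\dots,\gamma\kappa_{A_m})$.

Here $\gamma>0$ is rational and small enough that $|h_{\ell i}|\le\eta$ for all $\theta\in[0,1]^k$.

Let $t_\ell=\rho^{-5N\ell}$. Define a function $H=H_\theta$ on $t_\ell\langle-1,5N-1\rangle$ by
$$H(t_\ell z)=\begin{cases}1+h_{\ell0}&z\in\langle0,1\rangle,\\ 1+h_{\ell i}(z)&z\in\langle e_i-1,e_i+3\rangle,\quad 1\le i\le m,\\ 0&z\in\{\rho^{-1}\}\cup\langle2,N\rangle\cup\langle2N,5N-1\rangle,\end{cases}$$
with linear interpolation in the gaps. The domains for consecutive $\ell$ share only an endpoint, where both definitions give $0$. Set $H=0$ elsewhere.

The function $H$ is continuous, satisfies $0\le H\le1+\eta$, and equals $1$ on $G$. It vanishes outside a fixed compact subinterval of $(0,\infty)$. It is piecewise linear, with a finite set of rational breakpoints that can be chosen independently of $\theta$. Its slopes and intercepts are rational affine functions of $\theta$.

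For a finite nonnegative measure $\tau$ on $G$, consider the inequality
$$\int H(tz)\,d\tau(z)\le|\tau|. \tag{3}$$

**Lemma 2.** *(a) If some $\tau\ne0$ on $G$ satisfies (3) for all $0<t\le1$, the system has a nonzero solution, which is finitely supported if $\tau$ is.*

*(b) If the system has a nonzero solution, some $\tau\ne0$ on $G$ satisfies (3) for all $t>0$. It is concentrated on a finite, or countable, set if the solution is.*

*Proof.* Given $\tau$, let $w_i$ be the image in $\mathbb T$ of its restriction to $G_i$. For $s\in\langle-1,2\rangle$ we have $sG_i\subseteq\langle e_i-1,e_i+3\rangle$ and $H(t_\ell s)\le1+h_{\ell0}$. Therefore
$$\int H(t_\ell sz)\,d\tau(z)-|\tau|\ \le\ h_{\ell0}\,\tau(\{1\})+\sum_{i=1}^m\int h_{\ell i}(sz)\,dw_i(z), \tag{4}$$
with equality when $s\in\langle0,1\rangle$.

(a) For $\ell\ge1$ and $s\in\langle0,1\rangle$ we have $t_\ell s<1$, so the right side of (4) is at most $0$. Test $1$ gives $\tau(\{1\})\le\sum_i|w_i|$, so some $w_i$ is nonzero. By (2), the two tests of an equation give
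$$\int\kappa(sz)\,d\Big(\sum_iA_iw_i\Big)(z)=0\qquad\text{for all }s\in[1,\rho].$$
By Lemma 1 the equation holds. The scalar unknowns are multiples of $\delta_1$ by the choice of $G_i$.

(b) Lift each $w_i$ to $[\rho^{e_i},\rho^{e_i+1})$ and add an atom at $1$ of mass $\sum_i|w_i|$. Call the resulting measure $\tau$. The atom carries half of its mass, and the right side of (4) is $0$ for every test. Every $t>0$ falls under one of three cases.

- If $t\in t_\ell\langle-1,2\rangle$ for some $\ell$, then (4) gives (3).
- If $t\in t_\ell\langle N,2N\rangle$ for some $\ell$, then every $tG_i$ lies in $t_\ell\langle2N,4N\rangle$, where $H=0$. Only the atom contributes.
- Otherwise $H(t)=0$, and the atom does not contribute.

In the last two cases the integral is at most $(1+\eta)|\tau|/2\le|\tau|$. ∎

#### A.2.3 The Game

Choose an integer $R\ge2$ such that $H$ vanishes outside $I=[2/R,R]$ for all $\theta$. Put $\lambda=8R^2$.

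Let $K(z)=z$ on $[1/R,R]$ and $K=0$ outside $(1/(2R),2R)$, with linear interpolation in between. Then
$$0\le K(z)\le\min(z,R),\qquad H\le RK.$$
Let
$$\psi(z)=\min\big(z,\ \operatorname{dist}(z,\,G\cup[2R,\infty))\big).$$

For a function $\phi$, write $\phi^{[r]}(z)=\phi(z/\lambda^r)$. The functions $H^{[r]}$ and $K^{[r]}$ vanish outside $\lambda^r[1/(2R),2R]$, and these intervals are disjoint for different integers $r$. Define
$$\begin{aligned}F_1&=H+H^{[-1]}-2\lambda K^{[1]}-\tfrac{2R}{\lambda}K^{[-2]}-\eta\min(1,\lambda Rz),\\ F_2&=K+\lambda K^{[1]}-2\lambda K^{[2]}-2RK^{[-1]}-\eta\min(z,\lambda R)-\psi,\\ F_j&=\min(1,z)\qquad(j\ge3).\end{aligned}$$
These functions satisfy the hypotheses of Proposition 1, with breakpoints independent of $\theta$. Only $F_1$ depends on $\theta$, and it does so affinely. We obtain an affine family $\Gamma_\theta$.

On $[1/R,R]$ all shifted terms vanish. Thus
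$$F_1=H-\eta\ \text{ on }[1/R,R],\qquad F_1=1-\eta\ \text{ and }\ F_2=(1-\eta)z\ \text{ on }G. \tag{5}$$
We also have, for all $z$,
$$F_1(z)\le1,\qquad F_2(z)\le(1-\eta)z. \tag{6}$$
For the first bound, $\min(1,\lambda Rz)=1$ wherever $H$ or $H^{[-1]}$ is nonzero, and $F_1\le0$ elsewhere. For the second, disjointness of supports gives $K+\lambda K^{[1]}\le\min(z,\lambda R)$, so $F_2\le(1-\eta)\min(z,\lambda R)$.

Outcomes satisfy (1), so no sender can get more than $1$. Full revelation has $\tau=0$. The family is therefore normalized.

**Lemma 3.** *The outcome of every general equilibrium of $\Gamma_\theta$ is concentrated on $G$.*

*Proof.* By (1), sender 1 may replace $\sigma_1$ by $\sigma_1*\delta_{1/\lambda}$, and sender 2 may replace $\sigma_2$ by $\lambda^{-1}\sigma_2*\delta_\lambda$. The gains from these two unilateral deviations are $\int D_1F_1\,d\tau$ and $\int D_2F_2\,d\tau$, where
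$$D_1\phi=\phi^{[1]}-\phi,\qquad D_2\phi=\lambda^{-1}\phi^{[-1]}-\phi.$$
In equilibrium, $P=D_1F_1+D_2F_2$ therefore satisfies $\int P\,d\tau\le0$. Direct calculation gives
$$\begin{aligned}D_1F_1&=H^{[1]}-H^{[-1]}-2\lambda K^{[2]}+2\lambda K^{[1]}-\tfrac{2R}\lambda K^{[-1]}+\tfrac{2R}\lambda K^{[-2]}+P_1,\\ D_2F_2&=\big(2R+\tfrac1\lambda\big)K^{[-1]}-(\lambda+2)K^{[1]}+2\lambda K^{[2]}-\tfrac{2R}\lambda K^{[-2]}+P_2+P_3,\end{aligned}$$
where
$$\begin{aligned}P_1&=\eta\big(\min(1,\lambda Rz)-\min(1,Rz)\big),\\ P_2&=\eta\big(\min(z,\lambda R)-\min(z,R)\big),\\ P_3&=\psi(z)-\psi(\lambda z)/\lambda.\end{aligned}$$
Adding the two expressions,
$$P=H^{[1]}+(\lambda-2)K^{[1]}+\Big[\big(2R-\tfrac{2R-1}{\lambda}\big)K^{[-1]}-H^{[-1]}\Big]+P_1+P_2+P_3.$$

Every term is nonnegative on $(0,\infty)$:

- The first two terms are clearly nonnegative, and the bracket is nonnegative because $H\le RK$. All three vanish on $[1/R,R]$.
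- $P_1$ is positive for $z<1/R$ and zero otherwise.
- $P_2$ is positive for $z>R$ and zero otherwise.
- For $z\le1/R$ we have $\psi(z)=z$ and $\psi(\lambda z)\le\lambda z$, so $P_3\ge0$. For $z\ge1/R$ we have $\psi(\lambda z)=0$, so $P_3=\psi(z)$.

Thus $P>0$ outside $[1/R,R]$, and $P=\psi$ on that interval. The zero set of $P$ in $(0,\infty)$ is exactly $G$. Since $\int P\,d\tau\le0$, the lemma follows. ∎

#### A.2.4 Completing the Proof

*Part 1.* Let $\tau\ne0$ be an equilibrium outcome. By Lemma 3 it is concentrated on $G$, so sender 1 gets $(1-\eta)|\tau|$ by (5).

Fix $0<t\le1$. If $tG$ misses $I$, inequality (3) is trivial. Otherwise $tG\subseteq[1/R,R]$, because $G\subseteq[1,2]$. The deviation $\sigma_1*\delta_t$ satisfies (1), and by (5) it gives sender 1
$$\int H(tz)\,d\tau(z)-\eta|\tau|.$$
It is not profitable, so (3) holds. Lemma 2(a) now gives a nonzero solution. If the equilibrium is finite, $\tau$ and the solution are finitely supported.

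*Part 2.* Take $\tau$ from Lemma 2(b) and scale it so that $\int z\,d\tau=1$. Since $G\subseteq[1,1+\eta]$, we have $1-\eta\le|\tau|\le1$. Let $\sigma_2=\tau$, and let every other sender play $\delta_1$.

Sender 2 gets $1-\eta$, which is optimal by (6). A sender $j\ge3$ gets $|\tau|$, and cannot get more because $F_j\le1$.

Sender 1 gets $(1-\eta)|\tau|$. Since her policies have mass at most $1$, it suffices to show
$$\int F_1(tz)\,d\tau(z)\le(1-\eta)|\tau|\qquad\text{for every }t>0.$$

- If $tG$ meets $I$, then $tG\subseteq[1/R,2R]$, where $F_1=H-\eta$. Apply (3) at $t$.
- If $tG$ meets $I/\lambda$, then $tG\subseteq\lambda^{-1}[1/R,2R]$, where $F_1=H^{[-1]}-\eta$. Apply (3) at $\lambda t$.
- Otherwise $F_1\le0$ on $tG$.

The profile is therefore a general equilibrium, and every sender gets at least $(1-\eta)^2\ge1-\epsilon$. With probability $(|\tau|+1)/2\ge1-\eta$ the likelihood ratio lies in $G$, and then the posterior lies in $[1/2,\,1/2+\eta/4]$. So the equilibrium is $\epsilon$-opaque. The claim about the number of signals follows from Lemma 2(b). ∎

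### A.3 Proof of Theorem 3

Fix an affine family and a finite signal space. The statement that $\Gamma_\theta$ has a concealing equilibrium on that space is a first-order formula in $\theta$, computable from $|\mathcal S|$. Eliminating quantifiers and taking the union over $|\mathcal S|\ge2$ shows that $E$ is enumerable.

For the converse, let $E$ be enumerable. By Theorem 2, it suffices to construct a rotation system that, on every admissible circle, has a nonzero finitely supported solution exactly when $\theta\in E$.

We first work with Laurent polynomials. We freely use signed unknowns, each of which stands for the difference of two nonnegative unknowns.

#### A.3.1 Moment Conditions

Let $Q\in\mathbb Z[x_1,\dots,x_d]$ and $\zeta\in\{1,1+\theta_1,\dots,1+\theta_k\}^d$. For a Laurent polynomial $w$, put
$$\Lambda_{Q,\zeta}(w)=\sum_xw_x\,Q(x)\,\zeta^x.$$

**Lemma 4.** *Let $M$ be a positive integer greater than $\deg Q$, and let $J=\{0,\dots,M-1\}^d$. Then $\Lambda_{Q,\zeta}(w)=c$ if and only if there are real numbers $a_x$, $x\in J$, and Laurent polynomials $q_1,\dots,q_d$ with*
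$$w=\sum_{x\in J}a_xX^x+\sum_{r=1}^d(X_r-\zeta_r)^Mq_r,\qquad\sum_{x\in J}Q(x)\zeta^xa_x=c.$$

*Proof.* Since $\zeta_r\ne0$, the monomial $X_r^{-1}$ is congruent to a polynomial in $X_r$ modulo $(X_r-\zeta_r)^M$. Division with remainder then shows that every $w$ has a representation as in the first equation.

Let $\Delta_r$ be the forward difference in $x_r$. From the definition,
$$\Lambda_{Q,\zeta}\big((X_r-\zeta_r)q\big)=\zeta_r\,\Lambda_{\Delta_rQ,\zeta}(q).$$
Since $\Delta_r^MQ=0$, the functional $\Lambda_{Q,\zeta}$ vanishes on multiples of $(X_r-\zeta_r)^M$. In any such representation, the left side of the second equation therefore equals $\Lambda_{Q,\zeta}(w)$. ∎

Thus $\Lambda_{Q,\zeta}(w)=c$, where $c$ is zero or a scalar unknown, can be expressed by equations of a rotation system.

#### A.3.2 Encoding the Set $E$

We first write
$$E=\bigcup_{e\ge0}\{\theta:f_e(\theta)=0,\ g_e(\theta)\ge0\} \tag{7}$$
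for a computable sequence of pairs of integer polynomials with $f_e\ge0$ everywhere.

To do so, express each semialgebraic set as a finite union of sets $\{f=0\}\cap U$, where $f$ is a sum of squares and $U$ is defined by strict inequalities. The open set $U$ is the union of the closed rational balls that it contains. Containment is decidable by quantifier elimination, and each ball has the form $\{g\ge0\}$. Enumerate the resulting pairs, padding the sequence with $(f,g)=(1,1)$.

Expand $f_e$ and $g_e$ in powers of $\xi=(1+\theta_1,\dots,1+\theta_k)$ and list their terms in one infinite table. Pair $e$ occupies a nonempty block of rows $\ell_e\le\ell<\ell_{e+1}$, where $\ell_0=0$. Row $\ell$ holds integers $\alpha_\ell,\beta_\ell$ and an exponent vector $\mu_\ell\in\mathbb N^k$, with
$$f_e=\sum_{\ell_e\le\ell<\ell_{e+1}}\alpha_\ell\,\xi^{\mu_\ell},\qquad g_e=\sum_{\ell_e\le\ell<\ell_{e+1}}\beta_\ell\,\xi^{\mu_\ell}.$$

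The sets
$$D=\{(\ell,\alpha_\ell,\beta_\ell,\mu_\ell):\ell\ge0\}\subseteq\mathbb Z^{3+k},\qquad D'=\{\ell_e:e\ge0\}\subseteq\mathbb Z$$
are recursively enumerable. By DPRM they are projections of the integer zero sets of polynomials $Q$ and $Q'$. We may take both to have $d$ variables.

Put $\mathbf 1=(1,\dots,1)$ and $\zeta=(1,1,1,\xi_1,\dots,\xi_k,1,\dots,1)$. Impose the following conditions on nonnegative Laurent polynomials $w,w^+,w^-$, nonnegative scalars $c,c'$, and signed Laurent polynomials $q_2,\dots,q_d$:
$$\Lambda_{Q^2,\mathbf 1}(w)=0,\qquad\Lambda_{(Q')^2,\mathbf 1}(w^++w^-)=0, \tag{8}$$
$$(1-X_1)w-w^++w^-=\sum_{r=2}^d(X_r-1)q_r, \tag{9}$$
$$\Lambda_{1,\mathbf 1}(w)=c,\qquad\Lambda_{x_2,\zeta}(w)=0,\qquad\Lambda_{x_3,\zeta}(w)=c'. \tag{10}$$
Applying Lemma 4, with fresh auxiliary unknowns for each moment condition, gives a rotation system $\Sigma$.

**Lemma 5.** *The system $\Sigma$ has a solution in nonnegative Laurent polynomials with $c>0$ if and only if $\theta\in E$.*

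*Proof.* Take such a solution. By (8), every exponent in $w$ projects into $D$, and every exponent in $w^\pm$ has its first coordinate in $D'$.

Let $\bar w_\ell=\sum_{x:\,x_1=\ell}w_x$. Substituting $X_2=\dots=X_d=1$ in (9) shows that $\bar w_\ell=\bar w_{\ell-1}$ for $\ell\notin D'$. So $\bar w$ takes a constant value $\gamma_e\ge0$ on block $e$. Only finitely many $\gamma_e$ are positive, and at least one is because $c>0$. By (10),
$$\sum_e\gamma_ef_e(\theta)=0,\qquad\sum_e\gamma_eg_e(\theta)\ge0.$$
The first equation forces $f_e(\theta)=0$ whenever $\gamma_e>0$. The inequality gives $g_e(\theta)\ge0$ for at least one such $e$. Hence $\theta\in E$.

Conversely, suppose $f_e(\theta)=0$ and $g_e(\theta)\ge0$. For each row of block $e$, choose a zero $x$ of $Q$ that projects to that row, and let $w$ be the sum of these monomials $X^x$. Let $w^+$ and $w^-$ be monomials whose exponents are zeros of $Q'$ with first coordinates $\ell_e$ and $\ell_{e+1}$, respectively.

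Then (8) holds, and (10) holds with $c=\ell_{e+1}-\ell_e>0$ and $c'=g_e(\theta)$. The left side of (9) vanishes under the substitution $X_2=\dots=X_d=1$. It therefore lies in the ideal generated by $X_2-1,\dots,X_d-1$, which supplies the $q_r$. ∎

#### A.3.3 Enforcing $c>0$

The system $\Sigma$ also has nonzero solutions with $c=0$, since the two parts of a signed unknown can cancel. We must remove these without bounding the ratio of the other unknowns to $c$.

Let $Z$ be the sum of all nonnegative unknowns of $\Sigma$, and put $y_0=c$. Add nonnegative unknowns $y_1,\dots,y_d$ and $s_1,\dots,s_{d+1}$, with the equations
$$(2-X_r-X_r^{-1})\,y_r+s_r=y_{r-1}\quad(1\le r\le d),\qquad Z+s_{d+1}=y_d. \tag{11}$$

**Lemma 6.** *On every admissible circle, the enlarged system has a nonzero finitely supported solution if and only if $\theta\in E$.*

*Proof.* Consider a finitely supported solution, and suppose $y_{r-1}=0$. Taking total masses in (11) gives $s_r=0$, and so $(2-X_r-X_r^{-1})y_r=0$. Every orbit of the rotation $X_r$ is infinite. Along an orbit, the weights of $y_r$ form an arithmetic progression with finitely many nonzero terms, so they all vanish. Hence $y_r=0$.

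By induction, $c=0$ implies $y_d=0$, and then every unknown is zero. A nonzero solution therefore has $c>0$. Restrict its measures to $\{p^x:x\in\mathbb Z^d\}$. This set contains $1$ and is invariant under all the rotations and their inverses. The restriction is thus a solution of $\Sigma$ in nonnegative Laurent polynomials with the same $c$. Lemma 5 gives $\theta\in E$.

Conversely, let $\theta\in E$ and take the solution from Lemma 5. For $M\ge1$, let
$$T_M(X)=\sum_{x\in\mathbb Z}\max(M-|x|,0)\,X^x.$$
Then $(2-X-X^{-1})T_M=2-X^M-X^{-M}$. The first $d$ equations of (11) are solved by
$$y_r=\tfrac12T_M(X_r)\,y_{r-1},\qquad s_r=\tfrac12\big(X_r^M+X_r^{-M}\big)\,y_{r-1}.$$
Every fixed coefficient of $y_d=c\,2^{-d}\prod_rT_M(X_r)$ tends to infinity with $M$. Since $Z$ has finitely many terms, $s_{d+1}=y_d-Z$ is nonnegative for large $M$. ∎

Theorem 3 follows by applying Theorem 2 to the enlarged system. ∎

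### A.4 Proof of Theorem 4

Apply Theorem 3 with $n=2$, $k=1$ and
$$E=\{1/m:\text{Turing machine }m\text{ halts on the empty input}\}.$$
Part 1 and the dichotomy in part 2 are immediate. Full revelation is an equilibrium with utility $0$. The supremum of a sender's utility over finite equilibria is therefore $0$ if machine $m$ does not halt, and at least $1-\epsilon$ if it does. This proves the rest of part 2.

If part 3 failed for a computable $b$, quantifier elimination on the signal spaces of size at most $b(m)$ would decide halting for all but finitely many $m$. This is impossible. ∎

### A.5 Proof of Theorem 5

Encode each removed ball by integers $(x_1,\dots,x_{k+2})$ with $x_1,x_2>0$, where the radius is $x_2/x_1$ and the center is $(x_3,\dots,x_{k+2})/x_1$. By DPRM these codes are the projections of the integer zeros of a polynomial $Q(x_1,\dots,x_d)$. Define
$$V_\theta(x)=x_2^2\big(Q(x)^2-1\big)+\sum_{r=1}^k(x_1\theta_r-x_{r+2})^2.$$
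For $x\in\mathbb Z^d$, we have $V_\theta(x)<0$ exactly when $Q(x)=0$ and $\theta$ lies in the ball coded by $x$. Hence, on any admissible circle, the finite signed measure
$$\nu_\theta=\sum_{x\in\mathbb Z^d}V_\theta(x)\,2^{-\|x\|_1}\,\delta_{p^x}$$
is nonnegative exactly when $\theta\in C$.

Choose $M$ greater than the degree of $V_\theta$ in $x$, and put
$$A=\prod_{r=1}^d\big(5-2X_r-2X_r^{-1}\big)^M.$$
We claim that $B=A\nu_\theta$ is a Laurent polynomial with coefficients in $\mathbb Q[\theta]$. After expanding $V_\theta$ into monomials, it suffices to consider the one-variable sequences $x^e2^{-|x|}$ with $e<M$. We have
$$5-2X-2X^{-1}=(2-X)(2-X^{-1}).$$
The operator $(2-X)^M$ annihilates the sequence $x^e2^{-x}$, and $(2-X^{-1})^M$ annihilates $x^e2^x$. So the image of $x^e2^{-|x|}$ vanishes for $|x|\ge M$, and its remaining entries are rational. This proves the claim.

Consider the rotation system with one measure $w$, one scalar $c$, and the equation
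$$Aw-Bc=0.$$
In total variation norm, $\|(5-2X_r-2X_r^{-1})\nu\|\ge5\|\nu\|-4\|\nu\|=\|\nu\|$. Thus $A$ is injective on finite signed measures, and the equation is equivalent to $w=c\,\nu_\theta$. A nonzero nonnegative solution exists exactly when $\theta\in C$, and it is concentrated on a countable set. Theorem 2 gives the required family.

For undecidability, take $k=1$. For each halting machine $m$, remove the open interval with center $1/m$ and radius $1/(4m^2)$. This interval contains the reciprocal of no other positive integer. So $\Gamma_{1/m}$ has a concealing general equilibrium exactly when machine $m$ does not halt. ∎

### A.6 Proof of Proposition 6

Put $\delta=\epsilon/(8n|\mathcal A|)$. Fix a sender $j$ and let $\bar\pi$ be the average of the measures $\pi_j(\cdot\mid\omega)$. Represent her signal by the vector $x\in[0,|\Omega|]^\Omega$ of densities $x_\omega=d\pi_j(\cdot\mid\omega)/d\bar\pi$. Let $\nu$ be the law of $x$ under $\bar\pi$, so that $\Pr(x\in C\mid\omega)=\int_Cx_\omega\,d\nu$.

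Intersections of at most $|\mathcal A|$ open or closed half-spaces in $\mathbb R^\Omega$ have VC dimension polynomial in $|\Omega|$ and $|\mathcal A|$ (Blumer et al., 1989). By the theorem of Vapnik & Chervonenkis (1971), some empirical measure $\hat\nu$ on $T=\mathrm{poly}(|\Omega|,|\mathcal A|,1/\delta)$ sample points $x^1,\dots,x^T$ agrees with $\nu$ within $\delta/|\Omega|$ on all these sets.

Let $C$ be the whole space or an intersection of at most $|\mathcal A|-1$ half-spaces. Integrating this bound for the sets $C\cap\{x_\omega>t\}$ over $t\in[0,|\Omega|]$ gives
$$\Big|\int_Cx_\omega\,d\hat\nu-\int_Cx_\omega\,d\nu\Big|\le\delta. \tag{12}$$

Define a new policy that sends signal $l$ with probability $x^l_\omega/((1+\delta)T)$ in state $\omega$, and otherwise reveals the state. By (12) it is well defined, and it uses the revealing signals with probability at most $2\delta$ in each state.

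Fix any policies of the other senders, and condition on the state and their signals. The vectors $x$ that lead to a given action form a cone cut out by $|\mathcal A|-1$ half-spaces. Replacing $\pi_j$ by the new policy changes the conditional probability of that action by at most $4\delta$. Of this, $\delta$ comes from (12), $\delta$ from the rescaling, and $2\delta$ from the revealing signals. So every sender's utility changes by at most $4\delta|\mathcal A|$, whatever the others do.

Replace the policies one at a time. Each sender's utility at the profile, and her utility after any fixed deviation, change by at most $4n\delta|\mathcal A|=\epsilon/2$. The proposition follows. ∎
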